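# The Exact Exponential Hardness of Fixed Parities for Perturbed Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Shoshani and Shamir (2025) proved that perturbed gradient descent (PGD) on a one-hidden-layer ReLU network keeps the linear loss of a fixed parity near zero for exponentially many iterations. For the full parity in dimension $d$, their guarantee lasts about $1.014^d$ iterations. We determine how far it can be extended. For every parity on at least $d/2$ coordinates, the probability that the loss of a width-$n$ network reaches $-1$ within $T$ iterations is, up to factors polynomial in $d$,
$$\min\big\{1,\;n\,(T/\lambda^d)^{3/2}\big\},\qquad \lambda=\Big(\frac1\pi\int_0^\pi\sin^{3/2}y\,dy\Big)^{-2/3}\approx1.478 .$$
The upper bound holds for all $n$ and $T$, and the lower bound for $n\le1.2^d$ and $T\ge1.3^d$. In particular, hardness persists exponentially longer than the $\sqrt2^{\,d}$ iterations at which arguments based on the mean squared gradient stop. The lower bound comes from constructing the traps that end the hard phase. These are rare points at which the weights of a neuron correlate with an exponentially fine lattice.

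## 1 Introduction

The parities $p_S(x)=\prod_{i\in S}x_i$ on $\{\pm1\}^d$ are a standard example of functions that gradient methods fail to learn. Statistical query bounds (Kearns, 1998) and related arguments (Shalev-Shwartz et al., 2017; Abbe and Sandon, 2020) explain this failure when $S$ is unknown. Abbe and Boix-Adserà (2022) used symmetry to treat a fixed $S$, provided that many other sets have the same size. Their argument leaves out the full parity.

Two works closed this gap for one-hidden-layer ReLU networks with Gaussian initialization and the linear (correlation) loss. Abbe et al. (2025) showed that noisy gradient descent fails for $\exp(o(d))$ iterations whenever $|S|\ge d/2$. Shoshani and Shamir (2025) showed that the loss of PGD stays exponentially close to zero for about $\exp(|S|/72)$ iterations. Both proofs bound the mean squared gradient at a Gaussian point, and deduce that training resembles a random walk. More recently, Barzilai and Shamir (2026) developed a random walk analysis of unperturbed SGD for multi-index targets.

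These results do not say when the resemblance to a random walk ends, or what ends it. The mean squared gradient is never much below $2^{-d}$, and the weights grow like $\sqrt T$, so a natural guess is $T\approx\sqrt2^{\,d}$. We show that this guess is wrong, and find the correct time. We work in the setting of Shoshani and Shamir, with any fixed $S$ of size at least $d/2$. Our results are the following.

- **Hardness up to $1.478^d$ iterations.** The probability that the loss moves noticeably away from zero within $T$ iterations is at most $\mathrm{poly}(d)\cdot n(T/\lambda^d)^{3/2}$. The same quantity bounds the squared Hellinger distance between PGD and a random walk (Thm. 1).
- **A matching construction.** Up to polynomial factors, this is also the probability that PGD drives the loss below $-\exp(d^{1/20})$ (Thm. 2). The random walk is superpolynomially less likely to do so. Hence the base $\lambda$, the exponent $3/2$ and the dependence on $n$ are all optimal.
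- **An exact tradeoff between width and time.** For widths between a fixed polynomial and $1.2^d$, the loss leaves the neighborhood of zero at time $n^{-2/3}\lambda^d$, up to polynomial factors and with high probability (Thm. 3).

To our knowledge, no matching bound was previously known for a fixed dense parity. Tradeoffs among width, time and success probability were studied by Edelman et al. (2023) for sparse parities, where the difficulty lies in finding $S$. Here $S$ is fixed, and the answer is the same for $|S|=d/2$ as for $|S|=d$.

Our construction concerns the loss along the trajectory. It does not show that the network becomes an accurate classifier, or that the loss remains large at a prescribed final iterate.

Sec. 2 describes the setting. Sec. 3 proves the hardness result, Sec. 4 gives the construction, and Sec. 5 lists open questions. The lemmas are proved in the appendices.

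## 2 Preliminaries

**Notation.** Throughout, $d$ is sufficiently large and $S\subseteq[d]$ is a fixed set with $|S|\ge d/2$. The letters $C,c$ denote positive constants that may change between occurrences. They are absolute, except in Sec. 4 and Appendix B, where they may depend on a parameter $K$. We write $X\lesssim Y$ for $X\le d^CY$. Define
$$m_p=\frac1\pi\int_0^\pi\sin^py\,dy=\frac{\Gamma(\frac{p+1}2)}{\sqrt\pi\,\Gamma(\frac p2+1)},\qquad m=m_{3/2}\approx0.5564,$$
$$\lambda=m^{-2/3}\approx e^{0.3908},\qquad \rho=T^{3/2}m^d=(T/\lambda^d)^{3/2}.$$

The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over product measures, and satisfies $TV^2\le H^2\le KL$. For every event $E$,
$$P(E)\le2Q(E)+2H^2(P,Q).\tag{1}$$

**Perturbed Gradient Descent.** The network and the objective are
$$N_\theta(x)=\sum_{j=1}^nu_j[w_j^\top x+b_j]_+,\qquad F_S(\theta)=-\mathbb E_{x\in\{\pm1\}^d}[N_\theta(x)p_S(x)].$$
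PGD performs the updates $\theta_{t+1}=\theta_t-\eta\nabla F_S(\theta_t)+\xi_t$, where $\theta_0,\xi_0,\xi_1,\dots$ are independent $\mathcal N(0,\sigma^2I)$ vectors. The iterates have densities, so $F_S$ is almost surely differentiable at each of them. Let $P$ be the law of $(\theta_0,\dots,\theta_T)$. Let $Q$ be the law of the random walk obtained by setting $\eta=0$.

Writing $v=(w,b)\in\mathbb R^{d+1}$, we have
$$F_S(\theta)=-\sum_{j=1}^nu_j\,g(v_j),\qquad g(v)=\mathbb E_x\big[p_S(x)[w^\top x+b]_+\big].$$
The neurons therefore evolve independently under both laws. We write $(u(t),v(t))$ for the trajectory of one neuron. By homogeneity, $\theta_t/\sigma$ is a PGD trajectory with unit noise and the same step size. We may thus take $\sigma=1$ in proofs and multiply the loss by $\sigma^2$ afterwards.

## 3 Hardness Beyond the Mean Squared Gradient

We first explain why sharper gradient estimates cannot suffice. The key quantity of Shoshani and Shamir is $f_S(w,b)=\mathbb E_x[p_S(x)\mathbf 1_{\{w^\top x+b>0\}}]$, which equals $\partial_bg$. Their series expansion implies that $\mathbb Ef_S^2\ge c\,2^{-d}/d$ at a Gaussian point (see Appendix A.3). Consequently,
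$$KL(Q\|P)=\frac{\eta^2}{2\sigma^2}\sum_{t<T}\mathbb E_Q\|\nabla F_S(\theta_t)\|^2\ \ge\ \frac cd\,\eta^2nT^22^{-d}.$$
A comparison with the random walk through this sum gives nothing once $T$ is much larger than $\sqrt2^{\,d}$.

### 3.1 Main Result

**Theorem 1.** *There is an absolute constant $C_*$ such that for all $n\ge1$, $1\le T\le e^d$ and $\eta,\,\delta/\sigma^2\in[e^{-d},e^d]$,*
$$H^2(P,Q)\le d^{C_*}n\Big(\frac{\eta T}{\lambda^d}\Big)^{3/2},\qquad Q\Big(\max_{t\le T}|F_S(\theta_t)|\ge\delta\Big)\le d^{C_*}n\Big(\frac{\sigma^2T}{\delta\lambda^d}\Big)^{3/2}.$$
*Therefore, by Eq. (1),*
$$P\Big(\max_{t\le T}|F_S(\theta_t)|\ge\delta\Big)\le4d^{C_*}n\Big(\eta+\frac{\sigma^2}\delta\Big)^{3/2}\Big(\frac T{\lambda^d}\Big)^{3/2}.$$

For example, suppose that $n,\eta^{\pm1},\sigma^{\pm1}\le e^{o(d)}$. Then with probability $1-e^{-\Omega(d)}$, the loss is $e^{-\Omega(d)}$ in absolute value at each of the first $1.47^d$ iterates.

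The theorem also covers classification. Negating all the output weights preserves $Q$. Hence the expected accuracy of $\mathrm{sign}(N_{\theta_T})$ under PGD is at most $\frac12+H(P,Q)$.

The proof starts from the identity $|z|=\frac2\pi\int_0^\infty(1-\cos sz)s^{-2}ds$, which Haagerup (1981) used to study Rademacher sums. We have $[z]_+=(z+|z|)/2$, the parity is orthogonal to affine functions, and
$$\mathbb E_x\big[p_S(x)e^{\mathrm is\,w^\top x}\big]=\mathrm i^{|S|}\prod_{i\in S}\sin(sw_i)\prod_{i\notin S}\cos(sw_i).$$
Set $\varphi_i=0$ for $i\in S$, $\varphi_i=\pi/2$ for $i\in[d]\setminus S$, and $\varphi_{d+1}=(|S|-1)\pi/2$. With $\Pi(y)=\prod_{i=1}^{d+1}\sin(y_i+\varphi_i)$, we obtain
$$g(v)=\frac1\pi\int_0^\infty\Pi(sv)\frac{ds}{s^2},\qquad\nabla g(v)=\frac1\pi\int_0^\infty(\nabla\Pi)(sv)\frac{ds}s.\tag{2}$$
The second integral is improper. It follows for almost every $v$ from $\mathrm{sign}(z)=\frac2\pi\int_0^\infty\sin(sz)s^{-1}ds$. We call $s$ the *frequency*.

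We will also use the envelope
$$\bar\Pi(y)=\prod_{i=1}^d\big(|\sin(y_i+\varphi_i)|+d^{-2}\big),$$
which does not involve the bias coordinate. Directly from the definition,
$$|\Pi|\le\bar\Pi\le2,\qquad|\partial_i\Pi|\le d^2\bar\Pi,\qquad|\ln\bar\Pi(y)-\ln\bar\Pi(y')|\le d^3\|y-y'\|_\infty.\tag{3}$$

Frequencies below $s_-:=d^{-3}T^{-1/2}$ are negligible. Suppose that $T\le e^d$, $\|w\|_\infty\le d^2\sqrt T$ and $s\le s_-$. Then each factor of $\Pi(sv)$ indexed by $S$ has absolute value at most $sd^2\sqrt T\le1/d$. So for every value of the bias,
$$|\Pi(sv)|,\ |(\partial_i\Pi)(sv)|\ \le\ s^2e^{-10d}.\tag{4}$$

The constant $m$ enters through the following lemma.

**Lemma 1.** *Let $Z$ be a centered Gaussian of any variance, and let $p\in\{1,3/2\}$. Then*
$$\prod_{i=1}^d\big(\mathbb E|\sin(Z+\varphi_i)|^p+1/d\big)\le Cm_p^d.$$
*In particular, $\mathbb E_Q\bar\Pi(sv(t))^{3/2}\le Cm^d$ for all $s$ and $t$.*

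### 3.2 Proof Sketch of Thm. 1

Take $\sigma=1$, consider frequencies of order $s$, and put $\tau=s\sqrt T$. The weights have size about $\sqrt T$, so $\Pi(sv)$ changes appreciably when $s$ moves by $1/\sqrt T$. This gives about $\tau$ distinct frequency windows. The walk needs about $s^{-2}$ steps to travel one wavelength, so it visits about $\tau^2$ distinct positions.

There are thus $\tau^3$ trials. By Eq. (2), each contributes about $|\Pi|/s^2$ to the loss. Markov's inequality with exponent $p$ bounds the probability that some trial contributes a constant by
$$\tau^3\cdot m_p^d/s^{2p}=T^{3/2}m_p^d\,s^{3-2p}.$$
The choice $p=3/2$ gives the bound $\rho$ at every scale. When no trial is large, we add up the small contributions by a second moment computation. The random bias makes different frequencies orthogonal, so this step loses only a polynomial factor.

### 3.3 Proof of Thm. 1

The next lemma makes this truncation precise.

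**Lemma 2.** *Let $n=\sigma=1$, $T\le e^d$ and $\delta\in[e^{-d},e^d]$, and put $\varepsilon_t=\delta^{1/2}m^d/\sqrt{t+1}$. There is an event $G$, determined by $w(\cdot)$, such that $Q(G^c)\lesssim\delta^{-3/2}\rho$, and for all $t\le t'\le T$,*
$$\mathbb E_Q[\|\nabla g(v(t))\|^2;G]\lesssim\varepsilon_t,\qquad\mathbb E_Q[g(v(t))^2;G]\lesssim T\varepsilon_t,$$
$$\mathbb E_Q\big[(g(v(t'))-g(v(t)))^2;G\big]\lesssim(t'-t)\,\varepsilon_t.$$

Take $\sigma=1$. For one neuron, the sum of the squared lengths of the gradient steps is
$$V=\eta^2\sum_{t<T}\big(g(v(t))^2+u(t)^2\|\nabla g(v(t))\|^2\big).$$
Under $Q$, the walk $u(\cdot)$ is independent of $v(\cdot)$. Lemma 2 with $\delta=1/\eta$ therefore gives
$$\mathbb E_Q\min\{1,V\}\le Q(G^c)+\mathbb E_Q[V;G]\lesssim\delta^{-3/2}\rho+\eta^2\delta^{1/2}\rho=2\eta^{3/2}\rho.$$
By a change of measure (Lemma 6(a) in Appendix C), the squared Hellinger distance for one neuron is at most $5\,\mathbb E_Q\min\{1,V\}$. Subadditivity over the neurons proves the first bound.

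For the second bound, apply Lemma 2 with the given $\delta$, and let $f(t)=u(t)g(v(t))\mathbf 1_G$. Then
$$\mathbb E_Qf(t)^2\lesssim\delta^{1/2}\rho,\qquad\mathbb E_Q(f(t')-f(t))^2\lesssim T(t'-t)\varepsilon_t.$$
Fix a power of two $\ell\le T$, and consider the intervals $[k\ell,(k+1)\ell]\subseteq[0,T]$. Using the first estimate for $k=0$ and the second for $k\ge1$, we get
$$\sum_k\mathbb E_Q\big(f((k+1)\ell)-f(k\ell)\big)^2\lesssim\delta^{1/2}\rho+\delta^{1/2}m^dT\sum_{1\le k\le T/\ell}\sqrt{\ell/k}\lesssim\delta^{1/2}\rho.$$

The processes $f_1,\dots,f_n$ of the different neurons are independent and centered. So the same bounds, multiplied by $n$, hold for their sum. Every interval $[0,t]$ is a union of dyadic intervals, at most one of each of $O(d)$ lengths. Cauchy–Schwarz, as in the Rademacher–Menshov inequality, now gives
$$\mathbb E_Q\max_{t\le T}\Big(\sum_jf_j(t)\Big)^2\lesssim n\delta^{1/2}\rho.$$
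If $G$ holds for every neuron, then $F_S(\theta_t)=-\sum_jf_j(t)$. Markov's inequality and a union bound yield $Q(\max_t|F_S(\theta_t)|\ge\delta)\lesssim n\delta^{-3/2}\rho$. ∎

## 4 A Matching Construction

We now show that the rare events discarded above occur at the predicted rate, and that PGD amplifies them. Fix a constant $K\ge1$, and assume throughout this section that $\eta,\sigma\in[d^{-K},d^K]$.

**Theorem 2.** *There is a constant $C=C(K)$ such that for all $n\le1.2^d$ and $T\ge1.3^d$,*
$$P\Big(\min_{t\le T}F_S(\theta_t)\le-\exp(d^{1/20})\Big)\ \ge\ d^{-C}\min\Big\{1,\ n\Big(\frac T{\lambda^d}\Big)^{3/2}\Big\}.$$

Together with Thm. 1 for $\delta=1$, this proves the statement in the abstract.

The effect is caused by the gradient. By Thm. 1, the random walk reaches the same level with probability $\lesssim n\rho\exp(-\frac32d^{1/20})$. Eq. (1) then gives $H^2(P,Q)\ge d^{-C}n\rho$ in the range of Thm. 2 whenever $n\rho\le1$. So the Hellinger bound of Thm. 1 is also tight.

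For wider networks, the transition occurs with high probability.

**Theorem 3.** *There is a constant $C=C(K)$ such that the following holds. Let $d^C\le n\le1.2^d$ and $T_*=n^{-2/3}\lambda^d$. With probability at least $1-1/d$, the PGD iterates satisfy*
$$\max_{t\le d^{-C}T_*}|F_S(\theta_t)|\le\frac1d\qquad\text{and}\qquad\max_{t\le d^CT_*}|F_S(\theta_t)|\ge\exp(d^{1/20}).$$

Both theorems follow from a result about one neuron. From now on, let $M=\exp(d^{1/15})$.

**Theorem 4.** *There is a constant $C_1=C_1(K)$ such that if $n=\sigma=1$, $T\ge1.3^d$ and $\rho\le d^{-C_1}$, then*
$$P\big(\exists t\le T:\ u(t)g(v(t))\ge M\big)\ge d^{-C_1}\rho.$$

### 4.1 Proof of Thm. 4

It would not be enough to show that the random walk visits a point of very negative loss, because PGD stops resembling the random walk on its way there. We instead construct a set of *entrances*, at which one frequency window is only polynomially short of being noticeable. Entrances are common enough for Thm. 1 to transfer their hitting probability from $Q$ to $P$. We then follow PGD from an entrance by a local analysis.

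**The entrances.** We describe large values of $\Pi$ by exponential tilting, as in the proof of Cramér's theorem. Let $Y_1,\dots,Y_{d+1}$ be independent with density $\sin^{3/2}y/(\pi m)$ on $(0,\pi)$. The formula for $m_p$ gives
$$\mathbb E\ln\sin Y_i=\frac{d}{dp}\ln m_p\Big|_{p=3/2}=\frac43-\frac\pi2\approx-0.23746,\qquad\mathbb E\cot^2Y_i=\frac{m_{-1/2}}m-1=2.$$
Moreover, $\ln\sin Y_i$ has finite variance, and $\Pr(\sin Y_i<d^{-0.42})=O(d^{-1.05})$. Apply the law of large numbers to $\sum_i\cot^2Y_i$, and apply Chebyshev's inequality and the pigeonhole principle to $\sum_i\ln\sin Y_i$. We find a number
$$A=\exp\big(-(\tfrac\pi2-\tfrac43)d+O(\sqrt d)\big)$$
such that, with probability at least $c/\sqrt d$, the vector $y=Y$ satisfies
$$\min_i|\sin y_i|\ge d^{-0.42},\qquad d\le\sum_i\cot^2y_i\le3d,\qquad A\le\prod_i|\sin y_i|\le2A.\tag{5}$$

Define
$$B=C_*+2K+4,\qquad s_*=\sqrt{d^BA},\qquad\tau=s_*\sqrt T,\qquad q=m^dA^{-3/2}.$$
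We will take $C_1\ge2B$. Then $1.3^d\le T\le\lambda^d$, and substituting the numerical values gives
$$s_*\le e^{-0.11d},\qquad e^{0.01d}\le\tau\le e^{0.08d},\qquad\tau\cdot0.54^d/A^2\le e^{-0.06d}.\tag{6}$$

For $s_0\in[s_*,2s_*]$, the entrance set $\mathcal E(s_0)$ consists of the states $(u,v)$ such that $y=s_0v+\varphi$ satisfies Eq. (5), and
$$\|v\|_\infty\le\sqrt T\ln d,\qquad\sqrt T\le u\cdot\mathrm{sign}\,\Pi(s_0v)\le2\sqrt T.$$

In the next three lemmas, $t_0\in[T/4,T/2]$ and $s_0\in[s_*,2s_*]$ are arbitrary. Let $\gamma$ be the Gaussian law of $v(t_0)$ under $Q$. Let $\nu$ be the product probability measure proportional to $|\Pi(s_0v)|^{3/2}\gamma(dv)$.

**Lemma 3.** *We have $\mathbb E_\gamma|\Pi(s_0v)|^{3/2}=(1+o(1))m^d$ and $Q\big((u(t_0),v(t_0))\in\mathcal E(s_0)\big)\ge2q/d$. Moreover, for all $t$, $s\ge s_*$ and $t'\ge t+d/s_*^2$,*
$$Q\big(|\Pi(sv(t'))|\ge A\ \big|\ \text{the path up to time }t\big)\le2q.$$

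Next we show that under $\nu$, only the frequencies very close to $s_0$ matter. Partition $(0,\infty)$ into
$$I=\{s:|s-s_0|\sqrt T\le d^{-0.45}\},\qquad J_2=\{s>s_0/d^2:|s-s_0|\sqrt T>d\},$$
and the remaining set $J_1$. Write $g=h+r_1+r_2$ for the parts of the integral in Eq. (2) over $I$, $J_1$ and $J_2$, respectively. Also let
$$R(v)=\sqrt T\int_{J_1\cap[s_-,\infty)}\bar\Pi(sv)\frac{ds}{s^2}.$$

**Lemma 4.** *The following bounds hold.*

*(a) $\mathbb E_\nu\bar\Pi(sv)^2\le0.54^d$ for every $s\in J_2$.*

*(b) $T\,\mathbb E_\nu\big[r_2^2+s_0^{-2}\|\nabla r_2\|^2\big]\le e^{-0.05d}$.*

*(c) $\nu\big(R(v)>\epsilon\,(1+|\Pi(s_0v)|/A)\big)\le\epsilon$, where $\epsilon=\exp(-cd^{0.1})$.*

Call a state *live* if PGD, started from it, reaches $ug(v)\ge M$ within $T/2$ steps with probability at least $d^{-C_2}$. The following lemma is the main step of the construction.

**Lemma 5.** *For a suitable constant $C_2=C_2(K)$,*
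$$Q\big((u(t_0),v(t_0))\text{ is live}\ \big|\ (u(t_0),v(t_0))\in\mathcal E(s_0)\big)\ge\tfrac12.$$

**Hitting a live entrance.** Take a grid of times in $[T/4,T/2]$ with spacing $\lceil d/s_*^2\rceil$, and a grid of frequencies in $[s_*,2s_*]$ with spacing $2d/\sqrt T$. The number of pairs $(t,s)$ is $N=\Theta(\tau^3/d^2)$. Hence
$$Nq=\Theta(d^{3B/2-2}\rho)=o(1).$$
Let $E_{t,s}$ be the event that the state at time $t$ is live and belongs to $\mathcal E(s)$. Lemmas 3 and 5 give $Q(E_{t,s})\ge q/d$.

These events overlap very little. If $t<t'$, then $Q(E_{t,s}\cap E_{t',s'})\le2q\,Q(E_{t,s})$ by Lemma 3. If $s\ne s'$, then Lemma 4(a) with $(t_0,s_0)=(t,s)$ gives
$$Q(E_{t,s}\cap E_{t,s'})\le\frac{\mathbb E_\gamma\big[|\Pi(sv)|^{3/2}\,\Pi(s'v)^2\big]}{A^{7/2}}\le\frac{2q\cdot0.54^d}{A^2}.$$
The grid has at most $\tau$ frequencies. By Eq. (6) and Bonferroni's inequality, the union $E$ of all the events satisfies
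$$Q(E)\ge\big(1-2Nq-2de^{-0.06d}\big)\sum_{t,s}Q(E_{t,s})\ge\frac{Nq}{2d}\ge c\,d^{3B/2-3}\rho.$$

Thm. 1 gives $H^2(P,Q)\le d^{C_*+2K}\rho$. Using Eq. (1) with $P$ and $Q$ exchanged, and the choice of $B$, we get
$$P(E)\ge\tfrac12Q(E)-H^2(P,Q)\ge\rho.$$
So PGD visits a live state by time $T/2$ with probability at least $\rho$. The Markov property at the first such visit proves the theorem with $C_1=\max\{2B,C_2\}$. ∎

### 4.2 Proofs of Thm. 2 and Thm. 3

Let $X_j=(-u_j(t)g(v_j(t)))_{t\le T}$ be the sequence of contributions of neuron $j$ to the loss. These vectors are i.i.d., and we measure them in the maximum norm. Note that $n\le1.2^d$ implies $n^{-2/3}\lambda^d\ge1.308^d$.

*Proof of Thm. 2.* Let $C'$ be a large constant. By decreasing $T$ if necessary, we may assume that $n\rho\le d^{-C'}$. This keeps $T\ge1.3^d$, and changes $\min\{1,n\rho\}$ by at most a polynomial factor. For each $j$, consider the event that
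$$\min_tX_j(t)\le-\sigma^2M,\qquad\max_{i\ne j}\|X_i\|<1,\qquad\Big\|\sum_{i\ne j}X_i\Big\|<1.$$
The first condition has probability at least $d^{-C_1}\rho$ by Thm. 4. The other two are independent of it. They hold together with probability at least $1/2$, by Thm. 1 applied with widths $1$ and $n-1$.

These $n$ events are disjoint. On each of them, the loss at some time is at most $1-\sigma^2M\le-\exp(d^{1/20})$. Summing their probabilities proves the theorem. ∎

*Proof of Thm. 3.* For large $C$, the first inequality fails with probability at most $d^{-2}$ by Thm. 1.

For the second, we use Kleitman's form of the Littlewood–Offord theorem (Kleitman, 1970; see Bollobás, 1986, §4). It states that if $k$ vectors in a normed space have norm at least $L$, then any open ball of radius $L/2$ contains at most $\binom k{\lfloor k/2\rfloor}$ of their $2^k$ subset sums. Note that $\binom k{\lfloor k/2\rfloor}\le2^k/\sqrt{k+1}$.

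Take $T=\lceil d^{C'}T_*\rceil$, with $C'$ large enough that $\alpha:=d^{-C_1}\rho$ satisfies $n\alpha\ge d^4$. If $n\ge d^C$ for a large enough $C$, then $\rho$ is small enough for Thms. 4 and 1 to give
$$P(\|X_j\|\ge\sigma^2M)\ge\alpha,\qquad P(\|X_j\|<1)\ge\tfrac12\ge\alpha.$$
We can therefore sample $X_j$ as follows. With probability $2\alpha$, draw one vector conditioned on each of these two events, and choose between the two by a fair coin. Otherwise, draw from the residual distribution.

Condition on everything except the coins. Their number $k$ is binomial with parameters $(n,2\alpha)$. Each coin changes $\sum_jX_j$ by a vector of norm at least $L=\sigma^2M-1$. Hence
$$P\Big(\Big\|\sum_jX_j\Big\|<\frac L2\Big)\le\mathbb E\frac1{\sqrt{k+1}}\le\frac1{\sqrt{2n\alpha}}\le d^{-2}.$$
Since $L/2\ge\exp(d^{1/20})$, the theorem follows. ∎

## 5 Conclusion and Open Questions

For every fixed parity on at least half of the coordinates, we determined up to polynomial factors how likely PGD is to leave the neighborhood of zero loss within $T$ iterations. The answer is governed by the moment of order $3/2$ of the sine function. The mean squared gradient predicts an exponentially earlier time, because it is dominated by points that the trajectory almost never visits.

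The main open question is what happens after an entrance. We follow a neuron only until its contribution to the loss is superpolynomially large. We conjecture that for polynomial width and small step sizes, the neuron is then trapped permanently near an exponentially fine lattice. The linear loss would then diverge while the accuracy stays close to $1/2$. This would extend Thm. 2 to the last iterate, and would show that PGD fails to classify even with unlimited time.

A second question concerns smaller parities. Lemma 1 uses $|S|\ge d/2$ to pair each cosine with a sine. For small $|S|/d$, low frequencies carry a stronger signal. We expect a critical ratio below which they determine the time and the base drops below $\lambda$.

## References

- E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.
- E. Abbe, E. Cornacchia, J. Hązła and D. Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. *ICLR*, 2025. arXiv:2412.04910.
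- E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
- D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- B. Bollobás. *Combinatorics*. Cambridge University Press, 1986.
- B. Edelman, S. Goel, S. Kakade, E. Malach and C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800, 2023.
- U. Haagerup. The best constants in the Khintchine inequality. *Studia Mathematica* 70, 1981.
- J. Jacod and A. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2nd edition, 2003.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45, 1998.
- D. Kleitman. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Advances in Mathematics* 5, 1970.
- S. Shalev-Shwartz, O. Shamir and S. Shammah. Failures of gradient-based deep learning. *ICML*, 2017.
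- I. Shoshani and O. Shamir. Hardness of learning fixed parities with neural networks. arXiv:2501.00817, 2025.

## A Proofs from Sec. 3

### A.1 Proof of Lemma 1

For $0<p<2$, all the nonconstant coefficients in the binomial series of $(1-z)^{p/2}$ are negative. The powers of $\cos^2y$ have nonnegative Fourier coefficients. Substituting $z=\cos^2y$ therefore gives
$$|\sin y|^p=m_p\Big(1-\sum_{j\ge1}c_{p,j}\cos2jy\Big),\qquad c_{p,j}>0,\qquad\sum_jc_{p,j}=1,\tag{7}$$
where the last equality follows by setting $y=0$.

Since $\mathbb E\cos2jZ\ge0$, we get $\mathbb E|\sin Z|^p\le m_p$. In the sum $|\sin y|^p+|\cos y|^p$ the terms with odd $j$ cancel, so also $\mathbb E|\sin Z|^p+\mathbb E|\cos Z|^p\le2m_p$.

Pair each index outside $S$ with a distinct index in $S$, and apply the AM–GM inequality to each pair. The product in the lemma is then at most $(m_p+1/d)^d\le Cm_p^d$. The last claim follows from $(z+d^{-2})^{3/2}\le z^{3/2}+1/d$ for $z\in[0,1]$. ∎

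### A.2 Proof of Lemma 2

Call a real sequence $z(\cdot)$ *regular* if $|z(t')-z(t)|\le d\sqrt{|t'-t|}$ for all $t,t'$. By a union bound, a standard Gaussian walk with $e^{O(d)}$ steps is regular except with probability $e^{-cd^2}$.

Set $w(-1)=0$. Let $G$ be the event that every coordinate of $w(\cdot)$ is regular and that
$$\bar\Pi(sv(t))\le\delta s^2\qquad\text{for all }0\le t\le T\text{ and }s\ge s_-.\tag{8}$$

**The probability of $G$.** Eq. (8) is automatic for $s\ge s_+:=2e^{d/2}$. Cover $[s_-,s_+]$ by $O(d)$ bands $[s_1,2s_1]$ with $s_1\ge s_-$. In each band, take a grid of frequencies with spacing $d^{-5}T^{-1/2}$ and a grid of times with spacing $\lceil d^{-8}s_1^{-2}\rceil$. Since $s_1\sqrt T\ge d^{-3}$, the number of grid pairs is $\lesssim(s_1\sqrt T)^3$.

On a regular path, each vector $sw(t)$ with $s$ in the band is within $O(d^{-3})$, in the maximum norm, of its value at some grid pair. By Eq. (3), a violation of Eq. (8) forces $\bar\Pi\ge c\delta s_1^2$ at a grid pair. By Lemma 1, this has probability
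$$\lesssim(s_1\sqrt T)^3\,m^d\,(\delta s_1^2)^{-3/2}=\delta^{-3/2}\rho.$$
The probability of an irregular path is smaller still. Thus $Q(G^c)\lesssim\delta^{-3/2}\rho$.

**The second moments.** Define
$$\Sigma_t=e^{-10d}+\int_{s_-}^\infty\bar\Pi(sv(t))^2\frac{ds}{s^2}.$$
On $G$ we have $\bar\Pi^2\le\min\{\delta s^2,2\}^{1/2}\,\bar\Pi^{3/2}$ in this integral. Lemma 1 gives
$$\mathbb E_Q[\Sigma_t;G]\le e^{-10d}+Cm^d\Big(\delta^{1/2}\ln\frac{s_+}{s_-}+\frac1{s_+}\Big)\lesssim\delta^{1/2}m^d.\tag{9}$$

Condition on a path $w(\cdot)$ in $G$. The bias $b(t)$ has density at most $(t+1)^{-1/2}$. Each integrand in Eq. (2) is a factor $\sin(sb+\text{const})$ times a function of $s$ and $w$. Plancherel's theorem (Lemma 7), together with Eqs. (3) and (4), gives
$$\mathbb E_b\|\nabla g(v(t))\|^2\lesssim\frac{\Sigma_t}{\sqrt{t+1}},\qquad\mathbb E_b\,g(v(t))^2\lesssim\frac{T\,\Sigma_t}{\sqrt{t+1}}.$$
The second bound uses $s_-^{-2}\lesssim T$.

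For the increment, let $\Pi_0$ be the product of the first $d$ factors of $\Pi$. Let $\Delta b=b(t')-b(t)$, which is independent of $b(t)$. Then $g(v(t'))-g(v(t))$ is the imaginary part of
$$\frac{e^{\mathrm i\varphi_{d+1}}}\pi\int_0^\infty e^{\mathrm isb(t)}\Big[e^{\mathrm is\Delta b}\,\Pi_0(sw(t'))-\Pi_0(sw(t))\Big]\frac{ds}{s^2}.$$
We have $|\Pi_0(y')-\Pi_0(y)|\lesssim\|y'-y\|_\infty(\bar\Pi(y)+\bar\Pi(y'))$. This is trivial if $\|y'-y\|_\infty\ge d^{-3}$. Otherwise it follows from Eq. (3), which also holds for $\Pi_0$. By regularity, the absolute value of the bracket is therefore
$$\lesssim s\big(|\Delta b|+\sqrt{t'-t}\big)\big(\bar\Pi(sv(t))+\bar\Pi(sv(t'))\big).$$
For $s\le s_-$ it is also at most $2s^2e^{-10d}$. Applying Lemma 7 and averaging over $\Delta b$, we obtain
$$\mathbb E_b\big(g(v(t'))-g(v(t))\big)^2\lesssim\frac{(t'-t)(\Sigma_t+\Sigma_{t'})}{\sqrt{t+1}}.$$
All three claims now follow from Eq. (9). ∎

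### A.3 A Lower Bound on the Mean Squared Gradient

Shoshani and Shamir (2025, Appendix A) show that for a standard Gaussian $(w,b)$,
$$\mathbb Ef_S^2=\frac1{2\pi}\sum_{j\text{ odd}}\alpha_j\,\mathbb E_{z\in\{\pm1\}^d}\Big[p_S(z)\Big(\frac{1+\sum_iz_i}{d+1}\Big)^j\Big],$$
where $\alpha_j=\Theta(j^{-3/2})$ are the Taylor coefficients of $\arcsin$. Expanding the power shows that every term is nonnegative.

For $j\ge d^2$, the all-ones vector contributes $2^{-d}$ to the expectation. All other vectors together contribute at most $(1-\frac2{d+1})^{d^2}\le2^{-d-1}$ in absolute value. Summing over these $j$ gives $\mathbb Ef_S^2\ge c\,2^{-d}/d$.

## B Proofs from Sec. 4

Throughout this appendix, $\varsigma^2=t_0+1\in[T/4,T]$ is the variance of each coordinate under $\gamma$. Thus $s_0\varsigma\ge\tau/2$ is exponentially large.

### B.1 Proof of Lemma 3

Under $\gamma$, the phase $s_0v_i+\varphi_i$ modulo $\pi$ has a wrapped normal density, which equals $\frac1\pi(1+O(e^{-\tau^2/2}))$ everywhere. This proves the first claim. It also shows that under $\nu$, the phases modulo $\pi$ have joint density within a factor $1+o(1)$ of that of $Y$.

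Each marginal of $\nu$ has density at most twice the Gaussian density, so $\nu(\|v\|_\infty>\sqrt T\ln d)=o(1/d)$. The conditions on $v$ in the definition of $\mathcal E(s_0)$ therefore have $\nu$-probability at least $c/\sqrt d$. They include $|\Pi(s_0v)|\le2A$, so their $\gamma$-probability is at least $cq/\sqrt d$. Given $v$, the condition on $u$ has probability at least $c$. This proves the second claim.

Finally, condition on the path up to time $t$. The phases $sv_i(t')+\varphi_i$ are independent Gaussians of variance at least $d$. By Eq. (7), the conditional expectation of $|\Pi(sv(t'))|^{3/2}$ is at most $(m(1+e^{-2d}))^{d+1}\le2m^d$. Markov's inequality completes the proof. ∎

### B.2 Proof of Lemma 4

**Part (a).** Write $c_j=c_{3/2,j}$. We have $\mathbb E\sin^2Y_1=m_{7/2}/m=5/7$, so $c_1=-2\,\mathbb E\cos2Y_1=6/7$. By Eq. (7), it follows that $c_j\le1/7$ for all $j\ge2$. Expanding the density of $\nu$ by Eq. (7) gives
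$$|\mathbb E_\nu\cos2sv_i|\le(1+o(1))\Big[e^{-2s^2\varsigma^2}+\frac12\sum_{j\ge1}c_j\Big(e^{-2(js_0-s)^2\varsigma^2}+e^{-2(js_0+s)^2\varsigma^2}\Big)\Big].$$

Let $s\in J_2$. Then the first term and the term with $j=1$ are $o(1)$. At most one $j\ge2$ satisfies $|js_0-s|<s_0/2$, and it contributes at most $1/14+o(1)$. The remaining terms sum to $o(1)$. Hence
$$\mathbb E_\nu\big(|\sin(sv_i+\varphi_i)|+d^{-2}\big)^2\le\tfrac12+\tfrac1{28}+o(1)<0.54.$$
Multiplying over $i\le d$ proves (a).

**Part (b).** Under $\nu$, the bias is independent of $w$ and has density at most $C/\sqrt T$. By Lemma 7, Eq. (3) and part (a), the expression in (b) is
$$\lesssim\sqrt T\cdot0.54^d\int_{s_0/d^2}^\infty\Big(\frac1{s^4}+\frac1{s_0^2s^2}\Big)ds\lesssim\frac{\sqrt T\cdot0.54^d}{s_0^3}\le\frac{\tau\cdot0.54^d}{A^2}.$$
Now apply Eq. (6).

**Part (c).** We first separate the phase of a coordinate from its size. Let $Z\sim\mathcal N(0,\varsigma^2)$, let $U$ be independent and uniform on $[0,\pi)$, and put
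$$v'=\big(\pi\lfloor s_0Z/\pi\rfloor+U\big)/s_0.$$
Then $s_0v'\equiv U$ modulo $\pi$, and $|v'-Z|\le\pi/s_0$. The density of $v'$ is the Gaussian density averaged over cells of length $\pi/s_0$. Its total variation distance from $\mathcal N(0,\varsigma^2)$ is thus $O(1/\tau)$. So in the $\gamma$-expectation of a bounded function of $v_i$, we may replace $v_i$ by $v'$ at a cost of $O(1/\tau)$.

The integral $R$ covers two ranges of frequencies.

*The range $s_-\le s\le s_0/d^2$.* Here $|sv'-sZ|\le\pi/d^2$. The independence of $U$ and $Z$ gives
$$\mathbb E_\nu|\sin(sv_i+\varphi_i)|=\mathbb E|\sin(sZ+\varphi_i)|+O(d^{-2}).$$
Lemma 1 with $p=1$ yields $\mathbb E_\nu\bar\Pi(sv)\le C(2/\pi)^d$. This part of $R$ therefore has expectation $\lesssim T(2/\pi)^d\le0.95^d$. By Markov's inequality, it exceeds $\epsilon$ with probability $o(\epsilon)$.

*The range $d^{-0.45}<|s-s_0|\sqrt T\le d$.* Here $sv'\equiv U+(s-s_0)Z+O(d/\tau)$ modulo $\pi$. Parseval's identity and Eq. (7) with $p=3/4$ show that for every real $z$,
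$$\mathbb E_U\big[|\sin U|^{3/4}|\sin(U+z)|^{3/4}\big]\le m-c(1-\cos2z).$$
Consequently, for $i\le d$,
$$\mathbb E_\nu\Big(\frac{|\sin(sv_i+\varphi_i)|+d^{-2}}{|\sin(s_0v_i+\varphi_i)|}\Big)^{3/4}\le1-c\big(1-e^{-2(s-s_0)^2\varsigma^2}\big)+O(d^{-3/2})\le1-cd^{-0.9}.$$
For the bias, $\mathbb E_\nu|\sin(s_0b+\varphi_{d+1})|^{-3/4}\le C$. Multiplying over the coordinates gives, for some constant $c'>0$,
$$\mathbb E_\nu\big(\bar\Pi(sv)/|\Pi(s_0v)|\big)^{3/4}\le C\exp(-c'd^{0.1}).$$

Take a grid of spacing $d^{-5}T^{-1/2}$ in this range. It has $O(d^6)$ points. Except with $\nu$-probability $e^{-cd^2}$, we have $\|v\|_\infty\le d\sqrt T$. In that case Eq. (3) shows that this part of $R$ is $\lesssim A^{-1}\max_{s\in\text{grid}}\bar\Pi(sv)$.

Choose the constant in $\epsilon$ to be $c'/2$. By Markov's inequality and a union bound over the grid, this part of $R$ exceeds $\epsilon|\Pi(s_0v)|/A$ with probability $o(\epsilon)$. Combining the two ranges proves (c). ∎

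### B.3 Proof of Lemma 5

Restart the clock at $t_0$. The initial state $(u(0),v(0))$ is now drawn from the law of the random walk at time $t_0$, conditioned on $\mathcal E(s_0)$.

We analyze an auxiliary process that feels only $h$ and receives a small additional push. We show that it reaches the required level, and that it avoids the points where $r_1$ or $r_2$ is large. A change of measure then transfers the conclusion to PGD.

**Step 1: the shape of $h$ near an entrance.** Put $y=s_0v(0)+\varphi$, $a_i=\cot y_i$ and $\omega_i=1/|\sin y_i|$. By Eq. (5),
$$d\le\|a\|^2\le3d,\qquad\|\omega\|^2\le5d,\qquad\|\omega\|_\infty\le d^{0.42}.$$
Let $\mathcal U=\{v:s_0\|v-v(0)\|_\infty\le3d^{-0.45}\}$. For $v\in\mathcal U$ and $s\in I$,
$$|sv_i+\varphi_i-y_i|\le d^{-0.44}=o(1/\omega_i).$$
Hence, uniformly in $i$,
$$\sin(sv_i+\varphi_i)=(1+o(1))\sin y_i,\qquad\cot(sv_i+\varphi_i)=a_i+o(\omega_i).$$

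In particular, the integrand defining $h(v)$ has the sign of $u(0)$ throughout $I$. Write $\chi=(\cot(sv_i+\varphi_i))_i$. With respect to the probability measure on $I$ proportional to $|\Pi(sv)|s^{-2}ds$, the vector $\nabla h/h$ is the average of $s\chi$. Likewise, $\nabla^2h/h$ is the average of $s^2(\chi\chi^\top-\mathrm{diag}(1+\chi_i^2))$.

Let $\tilde a(v)=s_0^{-1}\nabla\ln|h(v)|$, and let $\|\cdot\|_*$ denote the nuclear norm. It follows that on $\mathcal U$,
$$|\tilde a_i|\le2\omega_i,\qquad\langle a,\tilde a\rangle\ge0.9d,\qquad\|\nabla^2h/h\|_*+\big\|\nabla^2\ln|h|\big\|_*\le Cds_0^2.\tag{10}$$

If $|s-s_0|\sqrt T\le d^{-2}$, then $\ln|\Pi(sv)|$ and $\ln|\Pi(s_0v)|$ differ by $O(d^{-2}\|\omega\|_1\ln d)=o(1)$. Keeping only these frequencies in the integral gives
$$\sqrt T\,|h(v)|\ge d^{-B-3}\,|\Pi(s_0v)|/A\qquad(v\in\mathcal U).\tag{11}$$
Finally, let $z=s_0(v-v(0))$. Taylor's theorem for $\ln|\sin|$ gives
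$$\ln\big(|\Pi(s_0v)|/A\big)\ge\langle a,z\rangle-\sum_i\omega_i^2z_i^2\qquad(v\in\mathcal U).\tag{12}$$

**Step 2: the auxiliary process.** Set
$$C_0=B+105,\qquad\beta=4(C_0+K+1),\qquad T_1=\Big\lceil\frac{\ln d}{d\,s_0^2}\Big\rceil\le\frac T2.$$
Let $\zeta$ be the first time at which $u(t)h(v(t))\ge4M$, or $T_1$ if that is smaller. For $t<\zeta$, the auxiliary process moves by
$$u(t+1)=u(t)+\xi^u_t,\qquad v(t+1)=v(t)+\Psi_t(v(t))+\xi^v_t,$$
$$\Psi_t(v)=\eta\,u(t)\nabla h(v)+\beta\,\nabla\ln|h(v)|,$$
where the noise is standard Gaussian. The last term is taken to be zero where $h=0$. From time $\zeta$ on, the process follows PGD.

Let $W(t)=s_0\sum_{j<t}\xi_j^v$. Let $\mathcal W$ be the event that the partial sums of every noise coordinate are regular up to time $T_1$ (as defined in Appendix A.2), and that for all $t\le T_1$,
$$\|W(t)\|_\infty\le d^{-0.45},\qquad|\langle a,W(t)\rangle|\le\ln d,\qquad\sum_i\omega_i^2W_i(t)^2\le50\ln d.$$
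Each $W_i(T_1)$ has variance $(1+o(1))\ln d/d$. By the Gaussian maximal inequality, the first two conditions fail with probability $o(1)$. By Doob's inequality, the third fails with probability at most $0.1+o(1)$. So $\mathcal W$ has probability at least $1/2$ from every initial state. On $\mathcal W$, we have $u(t)=(1+O(d/\tau))\,u(0)$ for all $t\le\zeta$.

**Step 3: on $\mathcal W$, the auxiliary process reaches $4M$.** Define
$$\kappa_t=s_0^2\big(\eta\,u(t)h(v(t))+\beta\big),\qquad\Lambda_t=\sum_{j<t}\kappa_j,$$
so that $s_0\Psi_t(v(t))=\kappa_t\,\tilde a(v(t))$. If $t<\zeta$ and $v(t)\in\mathcal U$, then
$$0<\kappa_t\le s_0^2M^2\le e^{-0.2d}.\tag{13}$$
We claim that on $\mathcal W$, for all $t\le\zeta$,
$$s_0\|v(t)-v(0)\|_\infty\le2d^{-0.45},\qquad\Lambda_t\le\frac{3\ln M}d,\qquad d^{-101}\le\frac{|\Pi(s_0v(t))|}A\le M^2.\tag{14}$$

This is clear for $t=0$. Suppose that $1\le t\le\zeta$ and that the claim holds at all earlier times. Then $\Lambda_t\le d^{-0.9}$, by Eq. (13) and $\ln M=d^{1/15}$. Write $s_0(v(t)-v(0))=W(t)+D$, where $D=\sum_{j<t}\kappa_j\tilde a(v(j))$. By Eq. (10),
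$$|D_i|\le2\Lambda_t\omega_i\le2d^{-0.48},\qquad\langle a,D\rangle\ge0.9\,d\Lambda_t,\qquad\sum_i\omega_i^2D_i^2\le20\,d^{1.84}\Lambda_t^2=o(d\Lambda_t).$$
The first part of Eq. (14) follows, so $v(t)\in\mathcal U$. Eqs. (12) and (11) then give
$$\frac{|\Pi(s_0v(t))|}A\ge d^{-101}e^{d\Lambda_t/2},\qquad u(t)h(v(t))\ge d^{-C_0}e^{d\Lambda_t/2}.\tag{15}$$

The last step moved $s_0v$ by an exponentially small amount. By Eq. (10), it changed $uh$ by a factor $1+o(1)$. Since $t-1<\zeta$, we get $u(t)h(v(t))\le8M$. Together with Eqs. (15) and (11), this gives the two remaining upper bounds in Eq. (14), and completes the induction.

Now suppose that $\zeta=T_1$. For $t\ge T_1/2$, the push alone gives $\Lambda_t\ge\beta\ln d/(2d)$. Eq. (15) and the choice of $\beta$ then give $\eta\,u(t)h(v(t))\ge d$. The gradient term now forces
$$\Lambda_{T_1}\ge s_0^2\,d\,(T_1/2-1)\ge1,$$
which contradicts Eq. (14). Therefore $\zeta<T_1$, and $u(\zeta)h(v(\zeta))\ge4M$.

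**Step 4: the law of the auxiliary process is dominated by $\nu$.** We claim that for every fixed $t\le T_1$ and every measurable $\psi\ge0$,
$$\mathbb E\big[\psi(v(t));\ \mathcal W,\ t\le\zeta\big]\le M^C\,\mathbb E_\nu\psi.\tag{16}$$

Fix $u(0)$ and all the noise. Let $\mathcal G$ be the set of values $v(0)$ for which the initial state lies in $\mathcal E(s_0)$, the event $\mathcal W$ holds, and $t\le\zeta$. On $\mathcal G$, the map $\Phi:v(0)\mapsto v(t)$ is the composition of the maps $v\mapsto v+\Psi_j(v)+\xi_j^v$ for $j<t$. These maps do not depend on $v(0)$, and they are smooth near the trajectory.

*The Jacobian.* By Eq. (10), the symmetric matrix $\nabla\Psi_j(v(j))$ has nuclear norm at most $Cd\kappa_j=o(1)$. Hence
$$\det\nabla\Phi\ge\exp(-Cd\Lambda_t)\ge M^{-C}\qquad\text{on }\mathcal G.$$

*Injectivity.* Suppose that two trajectories starting in $\mathcal G$ are at $v$ and $v'$ at some time $j<t$, and coincide at time $j+1$. Then $v-v'=\Psi_j(v')-\Psi_j(v)$. By Eqs. (10) and (13), $s_0\|v-v'\|_\infty\le e^{-0.1d}$.

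By Eq. (14), the segment from $v$ to $v'$ therefore lies in the set $\mathcal U$ of the first trajectory. By Eq. (10), $|h|$ varies by a factor of at most $2$ along this segment, and $\Psi_j$ is $\frac12$-Lipschitz on it. This forces $v=v'$. Thus $\Phi$ is injective on $\mathcal G$.

*The density.* By Lemma 3, the density of $(u(0),v(0))$ is at most $d/q$ times the unconditioned Gaussian density. On $\mathcal G$, the logarithms of the density of $\gamma$ at $v(0)$ and at $v(t)$ differ by $O(d\ln d/\tau)=o(1)$. Changing variables and using Eq. (14), we bound the left side of Eq. (16) by
$$\frac{M^C}q\,\mathbb E_\gamma\big[\psi(v);\ |\Pi(s_0v)|\ge d^{-101}A\big]\lesssim\frac{M^C}{qA^{3/2}}\,\mathbb E_\gamma\big[\psi(v)\,|\Pi(s_0v)|^{3/2}\big]\le2M^C\,\mathbb E_\nu\psi.$$
This proves Eq. (16).

**Step 5: returning to PGD.** Let $\ell=\lfloor M^{-4}s_0^{-2}\rfloor\ge1$. Call the multiples of $\ell$ in $[0,T_1]$ *checkpoints*. There are at most $M^4$ of them.

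Let $\mathcal B$ be the event that $\mathcal W$ holds but at least one of the following conditions fails:

1. At every checkpoint $t\le\zeta$, we have $R(v(t))\le1/M$ and $\sqrt T\,|r_2(v(t))|\le1/M$.
2. $T\sum_{t<\zeta}\big(s_0^2\,r_2(v(t))^2+\|\nabla r_2(v(t))\|^2\big)\le1/M$.

We apply Eq. (16) together with Lemma 4(b,c) and Markov's inequality. For the bound on $R$ we use $\epsilon(1+|\Pi(s_0v(t))|/A)\le1/M$, which follows from Eq. (14). For the second condition we use $T_1s_0^2\le1$. Since $\ln M=o(d^{0.1})$, the result is
$$\Pr(\mathcal B)\le M^C\big(\epsilon+e^{-0.05d}\big)=o(1).$$

Now assume that $\mathcal W\setminus\mathcal B$ holds. Let $t\le\zeta$, and let $t'$ be the last checkpoint not after $t$. Regularity of the noise and Eq. (13) give
$$s_0\|v(t)-v(t')\|_\infty\le dM^{-2}+2d^{0.42}M^{-2}\le1/M.$$
So between these two times, $uh$ changes by a factor $1+o(1)$. The same holds for $R$, by Eq. (3) and because $J_1\subseteq(0,2s_0]$. Eqs. (3) and (4) therefore give, for all $t\le\zeta$,
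$$\sqrt T\,\big(|r_1(v(t))|+s_0^{-1}\|\nabla r_1(v(t))\|\big)\lesssim1/M.$$
At the last checkpoint not after $\zeta$, we conclude that
$$ug=uh+ur_1+ur_2\ge2M-1\ge M.$$

It remains to bound the sum $V$ of the squared differences between the drifts of PGD and of the auxiliary process. With $r=r_1+r_2$,
$$V=\sum_{t<\zeta}\Big(\eta^2g(v(t))^2+\big\|\eta\,u(t)\nabla r(v(t))-\beta s_0\,\tilde a(v(t))\big\|^2\Big).$$
There are three contributions.

- The terms involving $r$ and $\nabla r$ sum to $\lesssim1/M$, by the bounds above and $Ts_0^2\ge1$.
- For $t<\zeta$ we have $|h|\le8M/\sqrt T$. So the terms involving $h$ sum to $\lesssim M^2T_1/T\le M^2/\tau^2$.
- The push contributes at most $2\beta^2s_0^2T_1\cdot20d\le41\beta^2\ln d$.

Hence $\mathcal W\setminus\mathcal B$ implies the event
$$E'=\Big\{V\le50\beta^2\ln d\ \text{ and }\ \max_{t\le T_1}u(t)g(v(t))\ge M\Big\}.$$

By Markov's inequality, there is a set of initial states, of probability at least $1/2$, from which $\mathcal B$ has probability at most $1/4$. From each such state, the auxiliary process realizes $E'$ with probability at least $1/4$. By Lemma 6(b), PGD realizes it with probability at least $d^{-50\beta^2}/16$. These states are live if we take $C_2=50\beta^2+1$. ∎

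## C Technical Lemmas

The first lemma is a discrete-time form of standard estimates for stopped changes of measure (see Jacod and Shiryaev, 2003, Ch. V).

**Lemma 6.** *Let $P,Q$ be the laws of two processes with the same initial distribution and finitely many steps. Suppose that, given the past, step $t$ is Gaussian with identity covariance under both laws, and that its mean under $P$ minus its mean under $Q$ is $\Delta_t$, a function of the past. Let $V=\sum_t\|\Delta_t\|^2$.*

*(a) $H^2(P,Q)\le5\,\mathbb E_Q\min\{1,V\}$.*

*(b) If $E\subseteq\{V\le L\}$, then $P(E)\ge e^{-L}Q(E)^2$.*

*Proof.* Let $\Delta_t'=\Delta_t\mathbf 1\{\sum_{j\le t}\|\Delta_j\|^2\le L\}$ and $V'=\sum_t\|\Delta_t'\|^2$. Then $V'\le\min\{L,V\}$. Let $P'$ be the law obtained by adding $\Delta_t'$ to the means of the steps of $Q$. The measures $P'$ and $P$ agree on $\{V\le L\}$. If $\xi_t$ denotes the centered step under $Q$, then
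$$\frac{dQ}{dP'}=\exp\Big(-\sum_t\langle\Delta_t',\xi_t\rangle-\frac{V'}2\Big)\cdot e^{V'}.$$

The first factor has mean $1$ under $Q$, so $\mathbb E_Q[dQ/dP']\le e^L$. Cauchy–Schwarz gives $Q(E)^2\le P'(E)\,e^L$, which proves (b).

For (a), take $L=1$ and let $\mu=\mathbb E_Q\min\{1,V\}$. Then
$$H^2(P',Q)\le KL(Q\|P')=\tfrac12\mathbb E_QV'\le\mu/2.$$
We have $Q(V>1)\le\mu$, so Eq. (1) gives $P(V>1)=P'(V>1)\le3\mu$. Splitting the Hellinger integral according to whether $V\le1$, we obtain
$$H^2(P,Q)\le H^2(P',Q)+P(V>1)+Q(V>1)\le5\mu.\qquad∎$$

**Lemma 7.** *Let $b$ be a real random variable with density at most $L$, and let $f:(0,\infty)\to\mathbb C$ be square integrable. If the improper integral below converges almost surely, then*
$$\mathbb E\Big|\int_0^\infty e^{\mathrm isb}f(s)\,ds\Big|^2\le2\pi L\int_0^\infty|f(s)|^2ds.$$
*If only the imaginary part is known to converge, the same bound holds for the imaginary part.*

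*Proof.* For the integral over a bounded interval, bound the density by $L$ and apply Plancherel's theorem. Then let the interval grow and apply Fatou's lemma. ∎
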